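\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Bike Sharing with Rider-Dependent Speeds Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ agents and $b\le m$ bikes start at the left end of the unit interval. The agents walk at speed one, never turn back, and may drop and pick up bikes finitely many times. In the Bike Sharing problem all agents and bikes must reach the right end as early as possible. In the Relaxed Bike Sharing problem bikes may be abandoned. When the speed of a bike is the same for every rider, Czyzowicz et al.\ solved the first problem, and the second with at most one abandoned bike, in polynomial time. They asked what happens when the speed also depends on the rider.

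We show that both problems become undecidable, already for a fixed number of agents and rational riding speeds in $(1,2]$. No algorithm decides whether some schedule finishes by time $3/4$. For the relaxed problem, even with at most one abandoned bike, no algorithm decides whether the infimum of the arrival times equals $3/4$. In both problems an optimal schedule need not exist, and when one exists its size has no computable bound.
\end{abstract}

\section{Introduction}

A group of travellers with too few bikes can speed up by sharing them: one rides ahead, leaves the bike by the road and walks on, and another picks it up. Czyzowicz et al.~\cite{bike} proposed this as a model of autonomous agents assisted by passive transportation devices. All agents and bikes start at the point $0$ of $[0,1]$, and the time of the last arrival at $1$ is to be minimized. In the \emph{Bike Sharing} (BS) problem the bikes must arrive too. In the \emph{Relaxed Bike Sharing} (RBS) problem they may be left behind.

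The agents of~\cite{bike} are identical. Real riders are not, and that paper ends by asking about speeds that depend on both the bike and its rider. Small examples suggest that little changes. Take one bike and two agents who ride it at speeds $2$ and $4/3$. Their arrival times satisfy $t_1+2t_2\ge 5/2$, so one of them needs time at least $5/6$. If the first rides to the point $1/3$ and leaves the bike for the second, both arrive at time $5/6$. One might expect that in general a linear program allots the riding distances, and that the switches can then be put in a workable order.

We prove that no algorithm can do this. Our instances also have a lower bound given by a weighted average of the arrival times. The obstacle to meeting it is that an agent can pick up a bike only after its previous rider has brought it. This rule is enough to make a schedule carry out an arbitrary computation.

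\subsection{Related work}

For identical agents, Czyzowicz et al.~\cite{bike} gave polynomial time algorithms for BS, and for RBS with at most one abandoned bike. They also proved that a schedule never needs more than $m$ subintervals. That proof exchanges the remaining journeys of two agents who meet, which is impossible when the agents differ. Higgins~\cite{higgins} characterized optimal schemes for identical travellers with identical bikes. Unequal travellers appear in the bicycle problem studied by Chv\'atal~\cite{chvatal} through linear programming, where there is a single bicycle and backward motion is allowed. We know of no earlier hardness result for sharing several bikes with rider-dependent speeds.

Two undecidability results for more general systems are close to ours. Daviaud, Guillon and Merlet~\cite{dgm} proved that the joint spectral radius of a set of max-plus matrices can be approximated but not computed. The arrival times of a schedule are given by a max-plus product. However, its factors come from \emph{all} assignments of bikes to agents under one table of speeds, so they cannot be prescribed individually. Krishna et al.~\cite{mms} proved that reachability among polyhedral obstacles is undecidable for systems that switch between constant velocity vectors; see also~\cite{amp}. Bike sharing has no obstacles and no prescribed switching rules, and all agents start together. Most of our work goes into obtaining switching rules from the speeds alone.

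Our intermediate problem uses two known ideas: Paterson's encoding of Post's correspondence problem by matrices~\cite{paterson}, and the recording of a control state by a quantity that moves from one coordinate to the next, as in~\cite{mms}. Our lower bound is a weighted form of the averaging bound of~\cite{bike}.

\subsection{Outline and results of the paper}

As in~\cite{bike}, agents move only forward, schedules are finite, everybody walks at speed $1$, and every bike is faster than walking. Speeds are now rider-dependent. We write $\OPT$ for the infimum of the completion times of feasible schedules. The following theorems hold for one absolute constant $m$, for rational riding speeds in $(1,2]$, and whether or not agents may wait.

\begin{theorem}\label{thm:deadline}
For both BS and RBS with $m$ agents and $m-1$ bikes, it is undecidable whether some feasible schedule has completion time at most $3/4$.
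\end{theorem}

For the relaxed problem, the optimal value itself cannot be determined.

\begin{theorem}\label{thm:value}
Fix $\ell\ge1$. For RBS with $m$ agents, $m$ bikes and at most $\ell$ abandoned bikes, it is undecidable whether $\OPT=3/4$ or $\OPT>3/4$.
\end{theorem}

The bound of $m$ subintervals for identical agents also has no analogue.

\begin{theorem}\label{thm:size}
For both BS and RBS with $m$ agents and $m-1$ bikes, an optimal schedule need not exist, and its existence is undecidable. On the instances that have one, no computable function of the input bounds the number of subintervals in a smallest optimal schedule.
\end{theorem}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:walk} turns Post's correspondence problem into a problem about walks in $\R^{11}$. Section~\ref{sec:instance} constructs the bike sharing instances. Section~\ref{sec:correct} shows that their schedules simulate the walks and proves the three theorems. Section~\ref{sec:conclusion} lists open problems.

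\section{Definitions and preliminary observations}\label{sec:prelim}

An instance gives a rational inverse speed $u(v,\beta)\in(0,1)$ for each agent $v$ and bike $\beta$. The label $\beta=0$ stands for walking, and $u(v,0)=1$. A \emph{column} assigns to each agent a bike or the label $0$, with no bike assigned twice. A \emph{schedule} of size $n$ consists of points $0=x_0<\dots<x_n=1$, a column for each subinterval $[x_{j-1},x_j]$, and a nonnegative waiting time for each agent at each point $x_j<1$. Its \emph{completion time} $\tau$ is the time at which the last agent reaches $1$.

\begin{definition}
A schedule is \emph{feasible} if, for $0<j<n$, every bike used on $[x_j,x_{j+1}]$ is also used on $[x_{j-1},x_j]$, and the agent who rides it away from $x_j$ does not leave before the agent who brings it arrives.
\end{definition}

A bike missing from the last column is \emph{abandoned}. BS allows no abandoned bikes. RBS allows them, possibly up to a limit $\ell$. Our lower bounds permit waiting and any number of abandoned bikes, while the schedules we construct never wait and abandon at most one bike.

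An instance $\PP$ of \emph{Post's correspondence problem} is a list of pairs $(\varphi_1,\psi_1),\dots,(\varphi_k,\psi_k)$ of nonempty words over $\{1,2\}$. For a finite or infinite sequence of indices $\mathbf i=i_1i_2\cdots$, write $\varphi(\mathbf i)=\varphi_{i_1}\varphi_{i_2}\cdots$, and similarly $\psi(\mathbf i)$. The sequence is a \emph{solution} if $i_1=1$ and $\varphi(\mathbf i)=\psi(\mathbf i)$. Repeating a finite solution gives an infinite one.

\begin{fact}[\cite{post,ms} for finite solutions, \cite{ruohonen,hh} for infinite ones]\label{fact:pcp}
There is a constant $k$ such that, for instances with $k$ pairs, the existence of a finite solution and the existence of an infinite solution are both undecidable.
\end{fact}

Our normalizations are harmless. A larger alphabet can be coded in blocks, each pair can be tried as the first one, and pairs can be duplicated. The standard simulation of a fixed universal Turing machine uses only nonempty words. We fix $k$ and put
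\[K=k+20,\qquad \Lambda=1000K.\]

\section{Encoding the Correspondence Problem in a Walk}\label{sec:walk}

Let $[w]\in[0,1)$ be the number whose digits in base $\Lambda$ form the word $w$. Distinct finite or infinite words over $\{1,2\}$ give distinct numbers. Let $\sigma_1,\dots,\sigma_4$ be the unit vectors of $\R^4$, and define linear maps $F_1,\dots,F_k$ on $\R^4$ by
\[
F_ip=\bigl(0,\ \Lambda^{-|\varphi_i|}p_2,\ \Lambda^{-|\psi_i|}p_3,\ p_4+[\varphi_i]p_2-[\psi_i]p_3\bigr)
+p_1\bigl(0,\ \Lambda^{-|\varphi_1|},\ \Lambda^{-|\psi_1|},\ [\varphi_1]-[\psi_1]\bigr).
\]
All these maps agree on $\sigma_1$. By induction on $n\ge1$,
\begin{equation}\label{eq:pcp}
F_{i_n}\cdots F_{i_1}\sigma_1=\bigl(0,\ \Lambda^{-|\varphi(\mathbf i)|},\ \Lambda^{-|\psi(\mathbf i)|},\ [\varphi(\mathbf i)]-[\psi(\mathbf i)]\bigr),
\qquad \mathbf i=1\,i_2\cdots i_n.
\end{equation}

A \emph{state} is a vector $y=(z,p,q)\in\R^3\times\R^4\times\R^4$. We write $z=z_0f_0+z_1f_1+z_2f_2$, where $f_0,f_1,f_2$ are the unit vectors. There are $K$ \emph{letters}, numbered in the order of the following table. Letter $j$ has a direction $a_j$, a \emph{quota} $\nu_j$, and a linear subspace $V_j\ni a_j$ given by its test.
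\begin{center}
\begin{tabular}{llll}
\toprule
Letter & Direction & Test & Quota\\
\midrule
start & $(f_0,\sigma_1,0)$ & $z\in\R f_0$, $p=z_0\sigma_1$ & $2$\\
stop & $(-f_0,0,0)$ & $z\in\R f_0$, $p_4=0$ & $1+1/\Lambda$\\
eight $q$-letters & $(0,0,\pm\sigma_i)$ & $z\in\R f_0$ & $1$\\
tile $i$, for $1\le i\le k$ & $(f_1-f_0,0,0)$ & $z_2=0$, $q=F_ip$ & $1/k$\\
eight $p$-letters & $(0,\pm\sigma_i,0)$ & $z\in\R f_1$ & $3$ for $-\sigma_1$, otherwise $1$\\
copy & $(f_2-f_1,0,0)$ & $z_0=0$, $p=q$ & $1$\\
return & $(f_0/\Lambda-f_2,0,0)$ & $z_1=0$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The quotas satisfy $\sum_j\nu_ja_j=0$.

A \emph{step} with letter $j$ and length $t>0$ moves a state $y\in V_j$ to $y+ta_j$. A \emph{walk} is a finite or infinite sequence of steps starting at $y=0$. It is \emph{complete} if, for each $j$, the steps with letter $j$ have total length $\nu_j$. A complete walk ends at $0$ or converges to $0$.

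\begin{lemma}\label{lem:walk-sound}
If there is a complete walk, then $\PP$ has an infinite solution. If there is a finite complete walk, then $\PP$ has a finite solution.
\end{lemma}
\begin{proof}
Take a complete walk and assume that $\PP$ has no finite solution. It suffices to show that the walk is infinite and that $\PP$ has an infinite solution.

The vector $z$ always lies in a coordinate plane. When it is off the axes, all applicable letters have the same direction and leave $p,q$ unchanged. Thus a tile, copy or return step from an axis sends $z$ along a ray, which it must follow until it stops on an axis. Since $z$ tends to $0$, the ray must start at a nonzero point, and $z$ must stop on the other axis of the plane. At a nonzero point of $\R f_1$ or $\R f_2$, no other kind of step changes $z$. Hence $z$ leaves $\R f_0$ only to make a full \emph{circuit} of one of the forms
\[
cf_0\to cf_1\to cf_2\to (c/\Lambda)f_0\quad(c>0),\qquad
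cf_0\to \Lambda cf_2\to \Lambda cf_1\to \Lambda cf_0\quad(c<0).
\]
During a circuit $q$ is constant, and $p$ changes only while $z\in\R f_1$. By the tile and copy tests, a positive circuit replaces $p$ by some $F_ip$, and a negative circuit replaces $p$ by a preimage under some $F_i$. While $z$ is a nonzero point of $\R f_0$, only a start step changes $p$. The letter copy is used, so there is a first circuit.

Suppose that it is negative. Just after the last start or stop step preceding it we have $z_0<0$ and $p_4=0$, so the circuit begins with $p_4=0$. Stop steps and negative circuits only make $z_0$ more negative, so there is a later start step. The first such step finds $p$ equal to a nonzero multiple of $\sigma_1$. Reading the intervening circuits backward, \eqref{eq:pcp} gives a finite solution, a contradiction.

So the first circuit is positive. The last start step before it leaves $p=c\sigma_1$ with $c>0$, and the circuit begins with this value of $p$. By~\eqref{eq:pcp}, we have $p_4\ne0$ after this and every later circuit, so start and stop never apply again. As $z$ tends to $0$, there are infinitely many circuits. As $p_4$ tends to $0$, \eqref{eq:pcp} gives an infinite solution.
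\end{proof}

Call a complete walk \emph{regular} if it can be cut into nonempty \emph{rounds} $0,1,2,\dots$, finitely or infinitely many, with the following properties.
\begin{enumerate}
\item Round $0$ uses the letters $1,\dots,K$ once each, in this order.
\item No round uses a letter twice.
\item Each step of round $n\ge1$ uses a fraction between $\Lambda^{-n}/2$ and $K\Lambda^{-n}$ of the quota of its letter.
\end{enumerate}
By the last two properties, the rounds after round $n$ use at most a fraction $\Lambda^{-n}/500$ of any quota.

\begin{lemma}\label{lem:walk-complete}
Every solution of $\PP$ gives a regular walk, which is finite if the solution is finite.
\end{lemma}
\begin{proof}
Let $i_1i_2\cdots$ be a solution of length $N\le\infty$. Put $P_0=2\sigma_1$ and $P_n=F_{i_n}P_{n-1}$. The two images of $i_1\cdots i_n$ have length at least $n$, and one is a prefix of the other. So $\|P_n\|_\infty\le2\Lambda^{-n}$ by~\eqref{eq:pcp}. Choose $s_n=s_0\Lambda^{-n}$ with $\sum_{0\le n<N}s_n=1$, and put $s_\infty=0$. Then $s_0=1-1/\Lambda+s_N\le1$.

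Round $n$, for $1\le n<N$, starts at $(s_nf_0,P_n,P_n)$. It sets $q$ to $P_{n+1}$, uses tile $i_{n+1}$ with length $s_n$, sets $p$ to $P_{n+1}$, and uses copy and return with length $s_n$. If $N$ is finite, round $N$ uses stop with length $s_N$ and then sets $q$ and $p$ to $0$. To set $p$ or $q$ we use all eight of its letters: a number $d$ is added to a coordinate by two opposite steps of lengths $2\Lambda^{-n}+\max(d,0)$ and $2\Lambda^{-n}+\max(-d,0)$. Here $|d|\le4\Lambda^{-n}$. All tests hold, and so do properties 2 and 3.

In round $0$, give each letter the part of its quota that the later rounds do not use. Start and stop lead to $(s_0f_0,P_0,0)$. The later rounds change each of $p,q$ by $-P_1$ in total, so in round $0$ the $q$-letters set $q=P_1$ and the $p$-letters set $p=P_1$. In between, every tile test holds because $F_iP_0=P_1$ for all $i$, and the tiles have total length $s_0$. Copy and return also have length $s_0$. Thus round $0$ ends at $(s_1f_0,P_1,P_1)$, as required.
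\end{proof}

\section{Construction of the Instances}\label{sec:instance}

From $\PP$ we build two instances with the same agents. The instance $\II^*$ has one bike more than the instance $\II$; we call it the \emph{spare}.

\emph{High-level overview of the construction.}
\begin{enumerate}
\item We single out certain columns, called modes. The speeds make every other column wasteful, so a schedule that finishes near time $3/4$ consists almost entirely of modes.
\item The agents form groups called checkers. The modes switch all checkers on and off together. While on, each checker selects a letter.
\item Bikes can be handed over only by agents who are ahead. This forces all checkers to select the same letter, and lets each checker enforce one linear equation of one test.
\item In $\II^*$, the spare prevents the switching from becoming arbitrarily rapid before the endpoint. We can therefore take limits of nearly optimal schedules.
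\end{enumerate}

\subsection{Agents, Bikes and Modes}

For each letter $j$, choose a rational basis of the linear forms vanishing on $V_j$. For each form $\omega$ of this basis, create two \emph{checkers} of \emph{types} $(j,\omega)$ and $(j,-\omega)$. The number $R$ of checkers depends only on $k$. A checker consists of a \emph{hub} $H$, agents $S_1,\dots,S_{K+1}$, and agents $L_j,A_j^+,A_j^-,B_j$ for $1\le j\le K$. They are joined by the arc $H\to S_{K+1}$ and, for $1\le j\le K$, the arcs
\[
H\to L_j\to A_j^+\to B_j\to S_j,\qquad B_j\to A_j^-\to A_j^+,\qquad S_{j+1}\to S_j .
\]
There are three more agents $I,Q,Z$. Put the checkers in a row. Add arcs from $I$ to $Q$, from $Q$ to the first hub, from each $S_1$ to the next hub, and from the last $S_1$ to $Z$. The only directed cycles are the \emph{triangles} $A_j^+B_jA_j^-$. The number $m$ of agents depends only on $k$.

Every agent except $I$ has a \emph{home bike}. Thus $\II$ has $m-1$ bikes and $\II^*$ has $m$. An agent is \emph{permitted} to ride its home bike and those of its out-neighbours. In addition, $I$ and $Z$ are permitted to walk, and $Q$ is permitted to ride the spare. This is only terminology: a schedule may use any pair.

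A \emph{mode} is a column that uses every home bike and only permitted pairs. In a mode, mark the arc $v\to w$ when $v$ rides the home bike of $w$. An agent other than $I$ has a marked incoming arc exactly when it is not on its home bike. So the marked arcs form vertex-disjoint triangles and at most one path, which starts at $I$. There are three kinds of modes.
\begin{itemize}
\item \emph{Off}: there is no path, and $I$ walks.
\item \emph{On}: the path ends at $Z$, who walks.
\item \emph{Initial}, in $\II^*$ only: the path ends at $Q$, who rides the spare.
\end{itemize}
In an on mode, a checker \emph{selects} the letter $j\le K$ if the path uses $H\to L_j$, and selects the \emph{dummy} $K+1$ if it uses $H\to S_{K+1}$. When a letter $j$ is not selected, its triangle has \emph{sign} $-$ if its arcs are marked and sign $+$ otherwise. These signs can be chosen independently.

The following claim is read off from the arcs.

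\begin{claim}\label{cl:switch}
Consider a change from one mode to another.
\begin{enumerate}
\item If a letter $j$ becomes selected and its triangle had sign $\iota$, then in the list $H,L_j,A_j^\iota,B_j$ each agent takes a bike from the next. If $j$ ceases to be selected and its triangle gets sign $\iota$, these handovers are reversed.
\item For a change between an off mode and an on mode, define the \emph{chain} as the path of the on mode with each $A_j^+$ replaced by $A_j^\iota$, where $\iota$ is the sign in the off mode. On switching on, each agent of the chain takes a bike from the next. On switching off, these handovers are reversed. The same holds with an initial mode in place of the off mode, omitting $I$. Any other handovers come from triangles that change sign.
\item A change of sign permutes the three bikes of a triangle cyclically.
\item Between two on modes the same agents ride the same set of bikes, so the handovers form disjoint cycles.
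\end{enumerate}
\end{claim}

\subsection{Leads and Speeds}

We use rational parameters $C$ (large) and $\eta,\kappa,\mu$ (small), to be fixed in the proof of Lemma~\ref{lem:run-complete}. They are positive, except that $\mu=0$ in $\II$. Put
\[
\lambda_j=\eta^{K+1-j},\qquad \gamma_j=1+\frac{j}{2K+2}\qquad(1\le j\le K+1),
\]
\[
\pi_j=1-\frac{2K-j}{12K},\qquad \lambda_j^+=\pi_j(1-\lambda_j),\qquad \lambda_j^-=(1-\pi_j)(1-\lambda_j)\qquad(1\le j\le K).
\]
We always assume that $C\ge4$, $C\eta<1$, $\mu<1/10$, and $\kappa\nu_j|\omega(a_j)|\le\lambda_j/2$ for all letters $j$ and all chosen forms $\omega$.

Suppose that a mode is assigned to each point of $[0,1)$, in a piecewise constant way. Let $T_{\rm on}(x)$ and $T_{\rm init}(x)$ be the lengths of the parts of $[0,x]$ with on and initial modes. For a given checker, let $T_j(x)$ be the length on which it selects $j$, and let $T_j^\pm(x)$ be the length on which triangle $j$ has sign $\pm$. Define the following functions of $x$:
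\[
g=2T_{\rm on}-x,\quad \chi=T_{\rm init}-\mu x,\quad e_j=T_j-\lambda_jx,\quad
G_j=g-2\sum_{i<j}e_i,\quad y=\sum_{j\le K}\frac{T_j}{\lambda_j}\nu_ja_j .
\]
The functions $e_j$, $G_j$ and $y$ may depend on the checker.

We give each agent $v$ a function $h_v(x)$, its \emph{lead}. It will measure how far ahead of the time $3x/4$ the agent reaches $x$. In a checker of type $(j^*,\omega)$ the leads are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Agent & $H$ & $L_{j^*}$ & $L_j$, $j\ne j^*$ & $A_j^\pm$ & $B_j$ & $S_j$\\
\midrule
Lead & $C^2(g+\kappa\,\omega(y))$ & $\dfrac{C^2e_{j^*}}{1-\lambda_{j^*}}$ & $\dfrac{C^2e_j}{2}$ & $C\lambda_j\Bigl(x-\dfrac{T_j^\pm}{\lambda_j^\pm}\Bigr)$ & $2e_j$ & $\gamma_jG_j$\\
\bottomrule
\end{tabular}
\end{center}
All leads in the $i$th checker are then multiplied by $(2C^2)^{R-i}$. We omit this factor when working inside one checker. Since $T_j+T_j^++T_j^-=x$, we have
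\begin{equation}\label{eq:triangle}
\lambda_j^+h_{A_j^+}+\lambda_j^-h_{A_j^-}=C\lambda_je_j .
\end{equation}
Finally, let $W=2(2C^2)^R$, let $D\ge2W$ be chosen below, let $D'=D(1+2\mu)$, and put
\[
h_I=D(g+2\chi),\qquad h_Q=W(g-\chi),\qquad h_Z=-D'g .
\]

The slope of $h_v$ depends only on what $v$ is riding. For example, $G_j$ is twice the length on which $S_j$ lies on the path, minus a fixed multiple of $x$. Call this slope the \emph{rate} $\rho(v,\beta)$ of the permitted pair $(v,\beta)$. Both $I$ and $Z$ walk at rate $-D'$ and ride at a rate in $(0,D']$. The rates of $Q$ on the spare, on its home bike and on the first hub's bike are $W(\mu-2)$, $W(\mu-1)$ and $W(\mu+1)$. A hub has rate $-C^2$ on its home bike and rate at least $C^2/2$ otherwise.

\begin{lemma}\label{lem:weights}
We can compute rationals $\alpha_v>0$, $d_v$ and $r_\beta$ such that $\alpha_v\rho(v,\beta)=r_\beta-d_v$ for every permitted pair. Here $r_\beta>0$ for home bikes, and $r_\beta=0$ for walking and for the spare. Only $\alpha_I,d_I,\alpha_Z,d_Z$ depend on $D$.
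\end{lemma}
\begin{proof}
Identify each home bike with its owner. Without the agents $A_j^-$ the graph is acyclic, and we define $r$ in topological order, starting with $r_Q=W$. If $w$ has an in-neighbour $v$ that is $Q$ or a hub, then it has no other, and we put $r_w=r_v+\rho(v,w)-\rho(v,v)>r_v$. Otherwise we let $r_w$ exceed the values of all its in-neighbours. Finally, put $r_{A_j^-}=r_{B_j}$.

For $Q$ and the hubs, $\alpha_v=1$ now works. For any other agent, the pairs $(r_\beta,\rho(v,\beta))$ over permitted $\beta$ take exactly two values, and the larger $r_\beta$ goes with the larger rate. The line through these two points determines $\alpha_v>0$ and $d_v$.
\end{proof}

Put $\hat\rho(v,\beta)=(r_\beta-d_v)/\alpha_v$ for all pairs. Choose $D$ larger than every $|\hat\rho(v,\beta)|$ with $v\notin\{I,Z\}$. Then $\hat\rho(v,\beta)>-D'$, except that equality holds when $I$ or $Z$ walks or rides the spare. Call the pairs $(I,\text{spare})$ and $(Z,\text{spare})$ \emph{exceptional}.

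We extend $\rho$ to all pairs. Walking has rate $-D'$ for everybody, and provisionally so do the exceptional pairs. Each remaining pair that is not permitted gets a rational rate strictly between $-D'$ and $\min(\hat\rho,0)$. Thus $\rho\le\hat\rho$, with equality exactly for permitted and exceptional pairs. The inverse speeds are
\begin{equation}\label{eq:speed}
u(v,\beta)=\frac34-\frac{\rho(v,\beta)}{4D'} .
\end{equation}
Walking has speed $1$. All riding speeds lie in $(1,2]$, apart from the two exceptional speeds, which equal $1$ and will be raised shortly. In a schedule made of modes, without waiting, agent $v$ reaches $x$ at time $3x/4-h_v(x)/(4D')$.

\subsection{Lower Bound on the Arrival Time}

In the rest of this section, $O(\cdot)$ hides constants that can be computed from the instance.

\begin{lemma}\label{lem:lower}
Every feasible schedule for $\II$ or $\II^*$ has completion time $3/4+\eps$ with $\eps\ge0$. Every agent arrives at time $3/4+O(\eps)$, the total waiting time is $O(\eps)$, and the columns that are not modes have total length $O(\eps)$.
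\end{lemma}
\begin{proof}
Let $\rho_v$ be the rate of $v$ in a column. Then
\[\sum_v\alpha_v\rho_v\le\sum_\beta r_\beta-\sum_vd_v .\]
Call the column \emph{tight} if equality holds. The tight columns are the modes, together with the columns obtained from an off or on mode by putting its walker on the spare.

The right side is zero. To see this, assign modes to $[0,1)$, ignoring feasibility, so that $T_{\rm on}(1)=1/2$, $T_{\rm init}(1)=\mu$, and in every checker $T_j(1)=\lambda_j$ and $T_j^\pm(1)=\lambda_j^\pm$. All leads then vanish at $1$, so the constant $\sum_v\alpha_v\rho_v$ has integral zero.

Let $t_v$ be the arrival time of $v$ and $w_v$ its total waiting time. By~\eqref{eq:speed},
\[
\eps\sum_v\alpha_v\ \ge\ \sum_v\alpha_v\Bigl(t_v-\frac34\Bigr)
=\sum_v\alpha_vw_v-\frac1{4D'}\int_0^1\sum_v\alpha_v\rho_v\,dx\ \ge\ 0 .
\]
Hence $\eps\ge0$, and both the waiting time and the length of the non-tight columns are $O(\eps)$. Each $t_v-3/4$ is at most $\eps$ and their weighted sum is nonnegative, so each is $O(\eps)$. Consequently $\int_0^1\rho_v\,dx=O(\eps)$.

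It remains to bound the use of exceptional pairs in $\II^*$. In a tight column, $\rho_Q/W+\rho_Z/D'$ equals $\mu-1$ if $Q$ rides the spare and $\mu$ otherwise. So $Q$ rides the spare for a distance $\mu+O(\eps)$.

In a tight column that uses the spare, its rider is one of $I,Q,Z$ and is strictly slower than the other two. Suppose that $v\in\{I,Q,Z\}$ reaches a point $x$ on the spare. The time this takes is at least the total time for which the spare was ridden on $[0,x]$. Since $v$ waits only $O(\eps)$, it must have ridden the spare on all of $[0,x]$ except for a length $O(\eps)$. Apply this to the last point that one of $I,Q,Z$ reaches on the spare. If $v=Q$, the exceptional pairs are used for a length $O(\eps)$. Otherwise $\mu=O(\eps)$, so $\eps$ is bounded below by a constant and the assertion is trivial.
\end{proof}

We can now raise the exceptional speeds. Compute $\Gamma\ge1$ such that the exceptional pairs are used for a length at most $\Gamma\eps$. In the final version of $\II^*$, give them inverse speed $1-\delta$, where $\delta=1/(2\Gamma)$.

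Take a schedule for the final version with completion time $\tau$, and let $E(x)$ be the length of $[0,x]$ on which it uses exceptional pairs. Delay every departure from $x_j$ by $\delta E(x_j)$. This gives a feasible schedule for the provisional version with completion time
\[3/4+\eps\le\tau+\delta E(1)\le\tau+\eps/2 .\]
So $0\le\eps\le2(\tau-3/4)$. Conversely, schedules made of modes are the same in both versions, and they are the only ones we construct. It therefore suffices to analyze the provisional version.

\subsection{From Schedules to Runs}

\begin{definition}
A \emph{run} assigns a mode to each point of $[0,1)$, with finitely many changes in each $[0,x]$, $x<1$, such that
\begin{enumerate}
\item $h_v(1)=0$ for all agents $v$;
\item if $v$ takes a bike from $w$ at $x$, then $h_v(x)\le h_w(x)$;
\item the initial modes occupy an initial segment, possibly empty.
\end{enumerate}
It is \emph{finite} if it has finitely many changes in all.
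\end{definition}

\begin{lemma}\label{lem:runs}
In both $\II$ and $\II^*$, a schedule with $\tau=3/4$ exists if and only if a finite run exists, and any run gives schedules with $\tau$ arbitrarily close to $3/4$. The schedules obtained from runs never wait and abandon no home bike.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lower} with $\eps=0$, a schedule with $\tau=3/4$ is a finite run. The converse follows from~\eqref{eq:speed}. Given any run, follow it up to $x<1$ and keep the current mode to the end. The resulting schedule is feasible and has $\tau=3/4+O(1-x)$.
\end{proof}

The next lemma is the reason for introducing the spare.

\begin{lemma}\label{lem:limit}
If $\OPT=3/4$ for $\II^*$, then $\II^*$ has a run.
\end{lemma}
\begin{proof}
Take a schedule with $\tau=3/4+\eps$, where $\eps$ is small. Replace each column that is not a mode by the last preceding mode, or by the first mode if none precedes it. Define the leads from this assignment. By Lemma~\ref{lem:lower}, in the original schedule $v$ is at $x$ only at times $3x/4-h_v(x)/(4D')+O(\eps)$, and $h_v(1)=O(\eps)$. A bike passes later points at later times. So if the new assignment gives the same home bike to $w$ at $x$ and to $v$ at $x'>x$, then
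\begin{equation}\label{eq:approx}
h_v(x')\le h_w(x)+O(\eps+x'-x).
\end{equation}
The initial modes form an initial segment of length $\mu+O(\eps)$, and after it $\chi(x)=\mu(1-x)+O(\eps)$. Fix $\zeta>0$. We examine the changes in $[0,1-\zeta]$, using Claim~\ref{cl:switch} and~\eqref{eq:approx}.

\emph{Switching on and off.} A change from off to on requires $h_I\le h_Q+O(\eps)$. A change from on to off requires $h_Z\le h_Q+O(\eps)$. These inequalities say, respectively,
\[
g\le-\frac{2D+W}{D-W}\,\chi+O(\eps)\qquad\text{and}\qquad g\ge\frac{W}{W+D'}\,\chi-O(\eps).
\]
For small $\eps$ we have $\chi\ge\mu\zeta/2$ at these changes. Since $g$ has slope $\pm1$, their number is bounded independently of $\eps$.

\emph{Changes of selection.} Suppose that a checker changes its selection between two on modes. For some letter $j$, the agents $H,L_j,B_j$ lie on one cycle of handovers, so their leads agree up to $O(\eps)$. The leads of $L_j$ and $B_j$ are different multiples of $e_j$. Hence $e_j=O(\eps)$ and $h_H=O(\eps)$. But $h_H$ grows at rate at least $C^2/2$ throughout an interval of on modes. So within one such interval, all changes of selection in this checker lie in a window of length $O(\eps)$.

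\emph{Changes of sign.} When triangle $j$ changes sign, the leads of $A_j^+,A_j^-,B_j$ agree up to $O(\eps)$. By~\eqref{eq:triangle} and $C\lambda_j<2(1-\lambda_j)$, this gives $e_j=O(\eps)$. While $j$ remains unselected, $e_j$ has slope $-\lambda_j$. So these changes also lie in one window of length $O(\eps)$.

Altogether, the changes in $[0,1-\zeta]$ lie in a bounded number of windows of length $O(\eps)$. Let $\eps\to0$ along a subsequence for which the windows converge to points and the modes between them are constant. Diagonalizing as $\zeta\to0$ gives a limit assignment with finitely many changes in each $[0,1-\zeta]$. The leads converge uniformly, so conditions 1 and 3 hold in the limit. Condition 2 follows from~\eqref{eq:approx} by passing to the limit and then letting $x$ and $x'$ approach a change from opposite sides.
\end{proof}

\section{Correctness of the Reduction}\label{sec:correct}

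The two lemmas of this section apply to both $\II$ and $\II^*$. An \emph{on-interval} is a maximal interval of on modes.

\subsection{Every Run Follows a Walk}

\begin{lemma}\label{lem:run-sound}
Every run gives a complete walk, which is finite if the run is finite.
\end{lemma}
\begin{proof}
\emph{A checker keeps its selection throughout an on-interval.} Let $[x,x']$ be a maximal interval on which a checker selects the letter $j\le K$. By Claim~\ref{cl:switch}, there are signs $\iota,\iota'$ with
\begin{equation}\label{eq:order}
h_H\le h_{L_j}\le h_{A_j^\iota}\le h_{B_j}\ \text{ at }x,\qquad
h_H\ge h_{L_j}\ge h_{A_j^{\iota'}}\ge h_{B_j}\ \text{ at }x'.
\end{equation}
This also holds if $x=0$ or $x'=1$, where all leads vanish. On $[x,x']$ the lead of $B_j$ grows at rate $2(1-\lambda_j)$, and those of $A_j^\pm$ grow at the smaller rate $C\lambda_j$.

If $e_j(x)=0$, then~\eqref{eq:order} and~\eqref{eq:triangle} show that the leads of $A_j^+,A_j^-,B_j$ all vanish at $x$. Then $B_j$ is strictly ahead of both $A_j^\pm$ at $x'$, contradicting~\eqref{eq:order}. Likewise, if $e_j(x')=0$, then $B_j$ is strictly behind both at $x$, again a contradiction. Hence
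\begin{equation}\label{eq:strict}
e_j(x)\ne0\quad\text{and}\quad e_j(x')\ne0 .
\end{equation}
A change of selection between on modes would put some pair $L_j,B_j$ on one cycle of handovers, at an endpoint of such an interval. Their leads would be equal, giving $e_j=0$. So no such change occurs.

\emph{All checkers make the same selection.} We use induction over the on-intervals. In an on-interval starting at $0$, every checker selects the dummy, by~\eqref{eq:strict}. Consider one starting at $x>0$. By induction, the values $G_i(x)$ are the same in all checkers.

The leads at $x$ are nondecreasing along the chain. The last two are $\gamma_1g$ and $-D'g$, so $g\le0$. Thus every agent of the chain that belongs to a checker has lead at most $0$. Suppose that a checker selects $j\le K+1$. Then $S_j,\dots,S_1$ lie on the chain, so $G_1,\dots,G_j\le0$. If $j\le K$, we also have $2e_j\le\gamma_jG_j\le0$, and $e_j<0$ by~\eqref{eq:strict}. Since $\gamma_j>1$,
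\[G_{j+1}=G_j-2e_j\ge2e_j(1/\gamma_j-1)>0 .\]
So $j$ is the least index with $G_{j+1}(x)>0$, or $K+1$ if there is none. This does not depend on the checker. In particular, all checkers have the same function $y$.

\emph{The tests hold.} Let $[x,x']$ be an on-interval with letter $j\le K$. On it, $y$ moves in direction $a_j$. In a checker of type $(j,\omega)$,
\[h_H-h_{L_j}=C^2\Bigl(g-\frac{e_j}{1-\lambda_j}+\kappa\,\omega(y)\Bigr).\]
This is constant on $[x,x']$, because $g$ and $e_j/(1-\lambda_j)$ have slope $1$ and $\omega(a_j)=0$. By~\eqref{eq:order}, the constant is $0$. Subtracting the same equation for type $(j,-\omega)$ gives $\omega(y)=0$. Hence $y\in V_j$.

Outside these intervals $y$ is constant, so they are the steps of a walk. The walk is complete because $h_{B_j}(1)=0$ gives $T_j(1)=\lambda_j$.
\end{proof}

\subsection{Finding a Run for a Regular Walk}

\begin{lemma}\label{lem:run-complete}
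The parameters can be computed from $\PP$ so that every regular walk gives a run, which is finite if the walk is finite.
\end{lemma}
\begin{proof}
In this proof, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$, and $\Theta(\cdot)$ denotes a positive quantity. All checkers will use the same selections and signs.

\emph{Positions of the steps.} Place the $r$th step of round $n\ge1$ at the point $1-(1-\pi_r)\Lambda^{-n}$. The steps with letter $j$ will cut $[0,1]$ into \emph{stretches}, to which we give the signs $+,-,+,\dots$ in turn. Place the first of these steps, which belongs to round $0$, so that the $+$ stretches have total length $\pi_j$. The $+$ stretches other than the first lie beyond the second step with letter $j$. Hence the first step lies in $[\pi_j-1/(6\Lambda),\pi_j]$.

The positions are therefore increasing. A step of round $n$ has position $\xi$ with
\[\Lambda^{-n}/12\le1-\xi\le\Lambda^{-n}/6 .\]
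The \emph{gap} from $\xi$ to the next step, or to $1$ if there is none, has length $\Theta(\Lambda^{-n})$. We count this gap as part of round $n$, and the gap from $0$ to the first step as part of round $0$.

\emph{The modes.} Suppose that the step at $\xi$ belongs to round $n$, has letter $j$, and raises the used fraction of the quota of $j$ from $\theta$ to $\theta'$. Regularity gives
\[1-2K\Lambda^{-n}\le\theta\le1-\Lambda^{-n}/2,\qquad 1-\Lambda^{-n}/500\le\theta'\le1 .\]
Thus $\xi-\theta$ and $\theta'-\xi$ are both $\Theta(\Lambda^{-n})$. Select $j$ on the interval
\[[\,\xi-\lambda_j(\xi-\theta),\ \xi+\lambda_j(\theta'-\xi)\,].\]
On this interval $T_j/\lambda_j$ rises from $\theta$ to $\theta'$, and $e_j(\xi)=0$. So $y$ follows the given walk.

These intervals cover a fraction $O(\eta)$ of each gap. Select the dummy on an interval centred in each gap, of such a length that exactly half of the gap is on. Use an initial mode on $[0,\mu)$, which precedes the first on-interval, and off modes everywhere else. An unselected triangle $j$ has the sign of the current stretch of $j$.

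\emph{The leads vanish at $1$.} We have $g=0$ at every step position and at $1$. Also $\chi(1)=0$, $e_j(1)=0$ and $y(1)=0$. Since $e_j$ vanishes at both ends of each stretch of $j$, the letter $j$ is unselected on exactly a fraction $1-\lambda_j$ of that stretch. Hence $T_j^\pm(1)=\lambda_j^\pm$, and all leads vanish at $1$.

\emph{The handovers.} In $\II^*$, agent $Q$ takes its home bike from $I$ at $x=\mu$. There $h_Q<0<D\mu(1-2\mu)=h_I$, as required. Every other change occurs at an endpoint $x$ of an on-interval, and its only handovers are those of the chain. Let the interval belong to round $n$ and have selection $j\le K+1$. By construction, $g<0$ at its left end, $g>0$ at its right end, and at both ends
\begin{equation}\label{eq:sizes}
|g|=\Theta(\lambda_j\Lambda^{-n}),\qquad e_i=O(\lambda_i\Lambda^{-n})\ \ (i\le K),\qquad \chi=O(\mu\Lambda^{-n}).
\end{equation}
The middle estimate holds because $T_i/\lambda_i$ and $x$ are both $1-O(\Lambda^{-n})$. By Claim~\ref{cl:switch}, it suffices to show that the ratios $h_v/g$ are nonincreasing along the chain. We first compute them inside one checker.

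For $i\le j$, \eqref{eq:sizes} gives $G_i/g=1+O(\eta)$. So $S_i$ has ratio $\gamma_i(1+O(\eta))$.

Suppose that $j\le K$, and let $\xi$ be the position of the step. Then $e_j=(1-\lambda_j)g$ on the interval. So $B_j$ has ratio $2(1-\lambda_j)$, and $L_j$ has ratio $C^2$ if $j=j^*$ and $C^2(1-\lambda_j)/2$ otherwise.

For the triangle, let $\iota$ be the sign of the stretch ending at $\xi$. Any later stretches of this sign lie beyond the next step with letter $j$, so they have total length at most $\Lambda^{-n-1}/6$. As $\min(\pi_j,1-\pi_j)\ge1/12$, we get $T_j^\iota/\lambda_j^\iota\ge1-2\Lambda^{-n-1}$ at $\xi$. This gives the first of the estimates
\[
T_j^\iota/\lambda_j^\iota-\xi=\Theta(\Lambda^{-n}),\qquad \xi-T_j^{-\iota}/\lambda_j^{-\iota}=\Theta(\Lambda^{-n}),
\]
and the second follows from~\eqref{eq:triangle} and $e_j(\xi)=0$. The functions $T_j^\pm$ are constant on the on-interval, whose length is $O(\eta\Lambda^{-n})$. The chain contains $A_j^\iota$ at the left end and $A_j^{-\iota}$ at the right end. In both cases this agent has ratio $\Theta(C)$.

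Choose $C$ so that these $\Theta(C)$ ratios lie between $2$ and $C^2/4$. Then choose $\eta$ so small that the preceding estimates are valid and the ratios of $B_j,S_j,\dots,S_1$ decrease and remain above $1$. This is possible since $1<\gamma_1<\dots<\gamma_{K+1}=3/2$. Next, $\sum_i\nu_ia_i=0$ gives
\[\omega(y)=\sum_i(e_i/\lambda_i)\,\nu_i\,\omega(a_i).\]
By~\eqref{eq:sizes}, we can therefore choose $\kappa$ and $\mu$ so that $\kappa|\omega(y)|$ and $|\chi|$ are at most $|g|/10$ at all endpoints. The choices of $C,\eta,\mu$ depend only on $k$, and $\kappa$ is computed from the numbers $\omega(a_i)$. None depends on the walk.

The hub now has ratio between $0.9C^2$ and $1.1C^2$. If $j=j^*$, its ratio is exactly $C^2$, because $y\in V_j$. So within a checker the ratios are nonincreasing and lie in $[1,2C^2]$. The factors $(2C^2)^{R-i}$ extend this order across the checkers, with all ratios at most $W/2$. Finally, $Q$ has ratio between $0.9W$ and $1.1W$, agent $I$ has ratio at least $0.8D\ge1.6W$, and $Z$ has negative ratio. The ratios are thus nonincreasing along the whole chain.
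\end{proof}

\subsection{Proofs of the Main Theorems}

Both instances can be computed from $\PP$, and both have $\OPT\ge3/4$ by Lemma~\ref{lem:lower}. By Lemmas~\ref{lem:walk-sound}, \ref{lem:walk-complete}, \ref{lem:run-sound} and~\ref{lem:run-complete}, each instance has a finite run exactly when $\PP$ has a finite solution, and has a run exactly when $\PP$ has an infinite solution.

\begin{proof}[Proof of Theorem~\ref{thm:deadline}]
By Lemma~\ref{lem:runs}, the instance $\II$ has a schedule with $\tau\le3/4$ exactly when $\PP$ has a finite solution. All bikes of $\II$ are home bikes, so this holds for both BS and RBS. Apply Fact~\ref{fact:pcp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
By Lemmas~\ref{lem:runs} and~\ref{lem:limit}, the instance $\II^*$ has $\OPT=3/4$ exactly when $\PP$ has an infinite solution. The schedules obtained from runs abandon only the spare, so this holds for every limit $\ell\ge1$. Apply Fact~\ref{fact:pcp}.
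\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
If every pair of $\PP$ is $(1,11)$, there is an infinite solution but no finite one. Then $\II$ has $\OPT=3/4$, and no schedule attains it.

Suppose that the existence of an optimal schedule were decidable. We show how to decide whether $\PP$ has a finite solution. If $\II$ has no optimal schedule, the answer is no. Otherwise $\PP$ has a finite solution or has no infinite solution, since an infinite solution forces $\OPT=3/4$. Search in parallel for a finite solution and for a number $n$ such that, for every $\mathbf i$ of length $n$ starting with $1$, neither of $\varphi(\mathbf i),\psi(\mathbf i)$ is a prefix of the other. By K\"onig's lemma one search succeeds, and it settles the question. This contradicts Fact~\ref{fact:pcp}.

Finally, for a fixed sequence of columns, the existence of a feasible schedule with $\tau\le3/4$ is a system of linear inequalities in the points $x_j$ and the waiting times. Any such schedule for $\II$ is optimal. A computable bound on the size of a smallest optimal schedule would thus let us decide whether $\PP$ has a finite solution by testing finitely many systems.
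\end{proof}

\section{Conclusion}\label{sec:conclusion}

The two problems solved in polynomial time in~\cite{bike} become undecidable when speeds depend on the rider. For RBS this applies to the optimal value as well as to the existence of a schedule meeting a deadline.

Several questions remain. Our limit argument needs an abandoned bike, and we do not know whether the infimum for BS can be compared exactly with a given rational. Our results concern exact optimization and give no hardness of approximation. The number of agents in the construction is fixed but large, and it would be interesting to find the smallest number of agents, or of bikes, for which the problems are undecidable.

\end{document}
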